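\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\rm T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Lv}[1]{(\mathrm{L}_{#1})}

\begin{document}
\title{An Exact LMI Hierarchy for Distributed Stabilization of Arbitrarily Interdependent Markov Jump Linear Systems with Distinguishable Hidden Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finitely many continuous-time Markov jump linear systems (MJLSs) that interact through their transition rates: the rate matrix of each system is picked from a finite list according to the states and modes of the network. Peng, Chen and Zhu gave a sufficient linear matrix inequality (LMI) for stabilizing two such systems from noisy mode observations. We make their LMI the lowest level of a hierarchy of LMIs. Every system has a feasible level if and only if the network is stochastically stabilizable, with full information, for every interdependence. If this holds and the modes are distinguishable by their impulse responses or observation laws, one set of local sampled-data controllers gives exponential mean-square stability and a finite disturbance gain for all interdependences at once. For two systems driven only by each other's states, and a list closed under exchange of rows, feasibility is equivalent to a quadratic cost bound that is uniform over the neighbor. A planar example shows that the lowest level can underestimate the tolerable open-loop growth rate by an arbitrarily large factor, and that no fixed level is exact. For one prescribed interdependence, our condition is only sufficient.
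\end{abstract}

\section{Introduction}
Markov jump linear systems (MJLSs) describe plants whose parameters change abruptly at random times. Their mean-square stabilizability is well understood when the transition rates are constant and the mode is measured. It is then equivalent to the solvability of coupled Riccati equations, or of a linear matrix inequality (LMI) \cite{JC,FL,CFT}.

Both hypotheses can fail in practice. For rates that depend on the region containing the state, Chitraganti, Aberkane and Aubrun \cite{CAA} obtained sufficient LMIs. For time-varying transition probabilities in discrete time, Lutz and Stilwell \cite{LS} gave exact LMI tests of stability, and Zacchia Lun, Abate and D'Innocenzo \cite{ZAD} described the stabilizing linear gains by a joint spectral radius. For hidden modes, Xue and L.~Guo \cite{XG} found an exact criterion in discrete time. Recently Z.~Guo \cite{Guo} showed that in continuous time, under a rank condition that distinguishes the modes, hiding the mode does not change the Riccati criterion. That theorem concerns an exogenous chain with constant rates.

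In a network of infrastructures, the state of one component affects the failure rates of the others. Peng, Chen and Zhu \cite{PCZ} modeled this by two MJLSs, each with a noisily observed mode and with rates selected by the state of the other. Their Theorems 1 and 2 give sufficient LMIs for centralized and for distributed stabilization. These LMIs involve only the lists of possible rates, so they certify stabilizability however the rates are selected. They rest on quadratic Lyapunov functions and come without a converse. Moreover, the gain formula inverts the observation matrices, and its pseudo-inverse version can fail (Section~\ref{sec:ex}).

This paper determines exactly when stabilization is possible for every selection of the rates. We know of no earlier exact convex test for this property. Our results are as follows.
\begin{enumerate}
\item We construct a hierarchy of LMIs whose level $0$ is equivalent to the LMI of \cite{PCZ}. If some level is feasible, one feedback of the state and mode stabilizes the system for every selection of the rates. Otherwise, one state- and mode-dependent selection defeats every controller (Theorem~\ref{thm:single}).
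\item For any number of systems with distinguishable modes, the same condition is necessary and sufficient for stabilization under all interdependences by local controllers that do not see the modes. The observation matrices may be singular, and the controllers do not communicate (Theorem~\ref{thm:main}).
\item In the two-system model of \cite{PCZ}, with a list closed under exchange of rows, the condition is necessary and sufficient for the quadratic cost to be bounded uniformly over the neighbor (Theorem~\ref{thm:two}).
\item The gap between level $0$ and the exact condition is unbounded, and no fixed level closes it, already for two states and three modes (Proposition~\ref{prop:gap}).
\end{enumerate}

Several ideas are borrowed. Conjugate Lyapunov functions appear in \cite{GTHL}. Legat and Jungers \cite{LJ} used support functions to convexify the search for controlled invariant sets, and sum-of-squares converse theorems for switched systems appear in \cite{AJ}. Here we observe that the jump terms can also be made linear in the conjugates, and we prove that the resulting hierarchy loses nothing. One normalization step follows the construction of extremal norms \cite{Bar}. Our controller combines probing \cite{BBS} with the comparison of residuals over short periods used in \cite{XG,Guo}.

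Section~\ref{sec:model} sets up the model. Section~\ref{sec:single} treats a single or integrated MJLS, and Section~\ref{sec:dist} the distributed problem. Examples follow in Section~\ref{sec:ex}, and open questions in Section~\ref{sec:concl}.

\section{Interdependent MJLSs and the Information Model}\label{sec:model}
Consider $N$ systems
\begin{equation}\label{sys}
\dot x_k=A_{k,\theta_k}x_k+B_{k,\theta_k}u_k+D_{k,\theta_k}w_k,\qquad k=1,\dots,N,
\end{equation}
with constant matrices in each mode. The mode $\theta_k$ takes values in a finite set $\cS_k$. System $k$ has a finite list of transition rate matrices $[\lambda^m_{k,ij}]$, $m\in\cM_k$, with nonnegative off-diagonal entries and zero row sums.

All processes are defined on a probability space with a filtration $(\cF_t)$ satisfying the usual conditions. Initial states and modes are deterministic. Inputs are progressively measurable with locally integrable paths. Disturbances are progressively measurable, and $\E\int_0^T|w_k|^2dt<\infty$ for all $T$. A \emph{selector} is a progressively measurable process $m_k(t)\in\cM_k$. The mode is adapted and right-continuous, and for $i\ne j$,
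\begin{equation}\label{rates}
\#\{\text{jumps of $\theta_k$ from $i$ to $j$ in }(0,t]\}-\int_0^t\mathbf 1_{\{\theta_k(s)=i\}}\lambda^{m_k(s)}_{k,ij}\,ds
\end{equation}
is a martingale. We write $x=(x_k)$ and $\theta=(\theta_k)$ for the integrated state and mode.

\begin{definition}
An \emph{interdependence} is a choice of selectors $m_k(t)=\mu_k(x(t),\theta(t))$ with Borel maps $\mu_k$. It is a \emph{cross interdependence} if $N=2$, $\mu_1$ depends only on $x_2$, and $\mu_2$ depends only on $x_1$. A list of rate matrices is \emph{row-closed} if it contains every matrix whose $i$th row, for each $i$, is the $i$th row of some member.
\end{definition}

Cross interdependence is the model of \cite{PCZ}. For the feedback laws used below, the closed loop exists under every interdependence: the rates are bounded, so the jumps can be generated by thinning Poisson clocks.

Controller $k$ measures $x_k$ exactly. It may also query a mode detector at deterministic times, finitely many in each bounded interval. A query at time $t$ returns an $\cF_t$-measurable symbol $\hat\theta_k(t)$ from a finite alphabet. Its law given $\cF_{t-}$ is the probability vector $\alpha^\ell_{k,i}$, where $i=\theta_k(t-)$ and $\ell$ indexes the cell containing $x_k(t)$ in a known finite Borel partition. This is a sampled form of the detector in \cite{PCZ}, where the observation is averaged out afresh at every instant. A one-letter alphabet means that there is no detector.

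\begin{assumption}\label{as}
For each $k$, any two modes $i\ne j$ whose input matrices are not both zero satisfy at least one of the following:
\begin{enumerate}
\item[(a)] $e^{A_{k,i}t}B_{k,i}\ne e^{A_{k,j}t}B_{k,j}$ for some $t\ge0$;
\item[(b)] $\alpha^\ell_{k,i}\ne\alpha^\ell_{k,j}$ for every $\ell$.
\end{enumerate}
\end{assumption}

Invertible observation matrices imply (b), and distinct input matrices imply (a). The rank condition of \cite{Guo} also implies Assumption~\ref{as}. Indeed, if (a) fails for such a pair, the two modes have the same dynamics on a common nonzero reachable subspace, under every feedback. The plant in \cite{Guo} has Brownian noise, however, so neither result contains the other.

\section{Stochastic Stabilizability of a Single or Integrated MJLS}\label{sec:single}
In this section $N=1$, the state lies in $\R^n$, and we drop the index $k$. The results apply to one subsystem and equally to the integrated MJLS of \cite{PCZ}. The following notion, which we also use for networks, puts no restriction on the information available to the controller.

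\begin{definition}\label{def:stab}
System \eqref{sys} with a given interdependence is \emph{stochastically stabilizable} if, for $w=0$ and each initial state and mode, there are an input and a solution, on some filtered probability space, with $\E\int_0^\infty|x|^2dt<\infty$.
\end{definition}

We use Dynkin's formula in the following form.

\begin{lemma}\label{lem:dynkin}
Let $f_i(t)$, $i\in\cS$, be adapted processes with locally absolutely continuous paths and $\E\int_0^T|f_i|dt<\infty$ for all $T$. Then the following process is a martingale:
\[
f_{\theta(t)}(t)-f_{\theta(0)}(0)-\int_0^t\Big(\dot f_{\theta(s)}(s)+\sum_j\lambda^{m(s)}_{\theta(s)j}f_j(s)\Big)ds .
\]
\end{lemma}
\begin{proof}
It is the sum, over $i\neq j$, of the integrals of $f_j-f_i$ against the martingales \eqref{rates}. The integrands are predictable and integrable against the compensators, so each integral is a martingale \cite[Ch.~II]{Bre}.
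\end{proof}

Let $\cK$ be the set of convex $f:\R^n\to[0,\infty)$ with $f(sx)=s^2f(x)$ for all real $s$. Let $\cK_+$ consist of those that are positive off the origin, and put $\|f\|=\max_{|x|=1}f(x)$. For $f\in\cK$ the function $\sqrt f$ is a seminorm, so
\begin{equation}\label{lip}
|f(x)-f(x')|\le\|f\|(|x|+|x'|)|x-x'|.
\end{equation}
Bounded sequences in $\cK$ therefore have locally uniformly convergent subsequences. The conjugate of $f\in\cK_+$ is
\begin{equation}\label{conj}
f^*(y)=\sup_z\{y^\T z-f(z)\}=\max_{|\zeta|=1}\frac{(y^\T\zeta)^2}{4f(\zeta)} .
\end{equation}
We have $f^*\in\cK_+$ and $f^{**}=f$. Moreover, $y\in\partial f(x)$ if and only if $x\in\partial f^*(y)$ \cite{Roc}, and in that case homogeneity gives $f(x)=f^*(y)=x^\T y/2$.

For a family $V=(V_i)_{i\in\cS}$ put $H_i[V]=\max_m\sum_j\lambda^m_{ij}V_j$. We call $V_i\in\cK_+$ a \emph{control Lyapunov family} if, for every $i$,
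\begin{equation}\label{clf}
y^\T A_ix+H_i[V](x)<0\quad\text{whenever } x\ne0,\ y\in\partial V_i(x),\ B_i^\T y=0 .
\end{equation}

\begin{lemma}\label{lem:alt}
If there is no control Lyapunov family, then there are $U_i\in\cK$, not all zero, such that
\begin{equation}\label{anti}
\frac{d}{dt}U_i(x(t))+H_i[U](x(t))\ge0\quad\text{a.e.}
\end{equation}
for each $i$ and every solution of $\dot x=A_ix+B_iu$ with locally integrable $u$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:alt}.
\end{proof}

Condition \eqref{clf} is not a linear constraint on $V$, so we take the conjugates $W_i=V_i^*$ as unknowns. Let $\cW_d$ be the finite-dimensional space of functions $p(y)/|y|^{2d}$, where $p$ is a homogeneous polynomial of degree $2d+2$. Then $\cW_0$ consists of the quadratic forms, and $\cW_d\subset\cW_{d+1}$. For $y\in\R^n$ and $\zeta_j\in\R^n$, $j\ne i$, define
\[
\mathcal N_i^m=\begin{bmatrix}\mathcal E_i^m&\Lambda_i^m\\ \star&-\mathcal X_i\end{bmatrix},\qquad
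\begin{aligned}
\mathcal E_i^m&=y^\T A_i\nabla W_i(y)+\lambda^m_{ii}W_i(y)-|B_i^\T y|^2,\\
\Lambda_i^m&=\big[\tfrac12\sqrt{\lambda^m_{ij}}\;\zeta_j^\T\nabla W_i(y)\big]_{j\ne i},\\
\mathcal X_i&=\mathrm{diag}\{W_j(\zeta_j)\}_{j\ne i},
\end{aligned}
\]
where $\Lambda_i^m$ is a row vector and $\star$ is its transpose.

\begin{definition}
Level $\Lv d$ is \emph{feasible} if there are $W_i\in\cW_d$ and $\epsilon>0$ such that, for all $i$ and $m$, each of
\begin{equation}\label{lmi}
v^\T\nabla^2W_i(y)v-\epsilon,\qquad -r^\T\mathcal N_i^m r-\epsilon
\end{equation}
agrees, for all unit vectors $y,v,\zeta_j\in\R^n$ and $r\in\R^{|\cS|}$, with a sum of squares of polynomials of degree at most $d+3$ in these variables.
\end{definition}

On the unit spheres, the expressions \eqref{lmi} are polynomials of degree at most $2d+6$ whose coefficients are affine in $(W,\epsilon)$. A sum of squares is given by a positive semidefinite Gram matrix, and agreement on the spheres amounts to finitely many linear equations. Hence $\Lv d$ is a finite LMI, and its feasibility implies that of $\Lv{d+1}$.

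For $W_j\in\cK_+$ that are smooth off the origin, a Schur complement and \eqref{conj} show that $\mathcal N_i^m\prec0$ for all unit $\zeta_j$ if and only if
\begin{equation}\label{phi}
\Phi_i^m[W](y):=\mathcal E_i^m+\sum_{j\ne i}\lambda^m_{ij}W_j^*(\nabla W_i(y))<0 .
\end{equation}

\begin{lemma}\label{lem:sos}
If a control Lyapunov family exists, then $\Lv d$ is feasible for some $d$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:sos}.
\end{proof}

\begin{theorem}\label{thm:single}
The following are equivalent.
\begin{enumerate}
\item[(i)] The system is stochastically stabilizable for every Borel selection $m(t)=\mu(x(t),\theta(t))$.
\item[(ii)] A control Lyapunov family exists.
\item[(iii)] $\Lv d$ is feasible for some $d$.
\end{enumerate}
For a row-closed list, it suffices in (i) to consider maps $\mu$ that depend on $x$ alone.

If $W$ solves $\Lv d$, put $V_i=W_i^*$ and $G_i(x)=-B_i^\T\nabla V_i(x)$. Then $G_i$ is globally Lipschitz, $G_i(0)=0$, and there are $c,C>0$ such that for all $i,x,u,w$,
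\begin{equation}\label{diss}
\nabla V_i(x)^\T(A_ix+B_iu+D_iw)+H_i[V](x)\le-c|x|^2+C|B_i(u-G_i(x))|^2+C|w|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $W$ solve $\Lv d$. Each $W_i$ is $C^1$ on $\R^n$, and by homogeneity $\nabla^2W_i\succeq\epsilon I$ off the origin. So $W_i$ is strongly convex and lies in $\cK_+$. Its conjugate $V_i$ is therefore differentiable, and $\nabla V_i=(\nabla W_i)^{-1}$ is $1/\epsilon$-Lipschitz. For $x\ne0$ and $y=\nabla V_i(x)$ we have $x=\nabla W_i(y)$ and $V_i(x)=W_i(y)$. Hence
\[
\nabla V_i(x)^\T(A_ix+B_iG_i(x))+\sum_j\lambda^m_{ij}V_j(x)=\Phi_i^m[W](y)<0 .
\]
In particular, $V$ satisfies \eqref{clf}. By continuity and homogeneity, the left side is at most $-2c|x|^2$ for some $c>0$. Young's inequality now gives \eqref{diss}.

(iii)$\Rightarrow$(i). Take $w=0$ and $u=G_\theta(x)$, so that $|x(t)|\le e^{Ct}|x(0)|$. For every selector, Lemma~\ref{lem:dynkin} and \eqref{diss} yield
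\begin{equation}\label{fullinfo}
c\,\E\int_0^\infty|x|^2dt\le V_{\theta(0)}(x(0)).
\end{equation}

(i)$\Rightarrow$(ii). Suppose that (ii) fails. Take $U$ from Lemma~\ref{lem:alt} and put
\[
\Delta_i^m=H_i[U]-\sum_j\lambda^m_{ij}U_j\ge0 .
\]
Let $w=0$, and consider any selector and any input with $\E\int_0^\infty|x|^2dt<\infty$. Apply Lemma~\ref{lem:dynkin} to $f_i=U_i(x)$, and use \eqref{anti} pathwise between jumps. This gives
\[
\E\,U_{\theta(t)}(x(t))\ge U_{\theta(0)}(x(0))-\E\int_0^t\Delta^{m(s)}_{\theta(s)}(x(s))\,ds .
\]
The left side has lower limit $0$ as $t\to\infty$, because $\E|x(t)|^2$ is integrable. Therefore
\begin{equation}\label{defect}
U_{\theta(0)}(x(0))\le\E\int_0^\infty\Delta^{m(t)}_{\theta(t)}(x(t))\,dt .
\end{equation}
Let $\mu(x,i)$ be the smallest $m$ with $\Delta_i^m(x)=0$. This map is Borel, and it makes the right side of \eqref{defect} vanish. Thus, from any initial pair with $U_{\theta(0)}(x(0))>0$, every input gives $\E\int_0^\infty|x|^2dt=\infty$. If the list is row-closed, then for each $x$ a single $m$ makes all $\Delta_i^m(x)$ vanish, and we let $\mu(x)$ be the smallest such $m$.

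(ii)$\Rightarrow$(iii) is Lemma~\ref{lem:sos}.
\end{proof}

The condition of \cite[Thms.~1 and 2]{PCZ} asks for $X_i\succ0$, matrices $Y_i^m$ and $\kappa_i>0$ such that, for all $i$ and $m$,
\begin{equation}\label{pcz}
\Theta_i^m+B_iY_i^m+(B_iY_i^m)^\T+\kappa_i^{-1}D_iD_i^\T\prec0,
\end{equation}
where $\Theta_i^m=A_iX_i+X_iA_i^\T+\lambda^m_{ii}X_i+\sum_{j\ne i}\lambda^m_{ij}X_iX_j^{-1}X_i$. (The statements there print $D_i^\T D_i$ and call the rectangular $Y_i^m$ positive definite. We use the form that their proof requires.)

\begin{proposition}\label{prop:zero}
Condition \eqref{pcz} is feasible if and only if $\Lv0$ is.
\end{proposition}
\begin{proof}
Let $W_i=y^\T X_iy$. Then $r^\T\mathcal N_i^mr$ is a quadratic form in $(r_iy,(r_j\zeta_j)_{j\ne i})$, and this vector ranges over a whole unit sphere. Positive semidefinite forms are sums of squares. By a Schur complement, $\Lv0$ therefore says that $X_i\succ0$ and $\Theta_i^m-B_iB_i^\T\prec0$. This gives \eqref{pcz} with $Y_i^m=-B_i^\T/2$ and large $\kappa_i$.

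Conversely, \eqref{pcz} makes $\Theta_i^m$ negative definite on $\ker B_i^\T$. By Finsler's lemma, $\Theta_i^m-\tau B_iB_i^\T\prec0$ for all $i,m$ once $\tau$ is large. Replace each $X_i$ by $X_i/\tau$.
\end{proof}

\section{Distributed Stabilization of the Interdependent MJLSs}\label{sec:dist}
The feedback $G_\theta(x)$ needs no information from the other systems, but it needs the local mode. We now remove this requirement. We describe the controller of one system and continue to omit $k$.

Fix a period $h\in(0,1/2]$ and an integer $n_s$, and let $s_l=lh^2/n_s$ for $l=1,\dots,n_s$. Let $n_u$ be the input dimension, and write $e_1,e_2,\dots$ for standard basis vectors. The probing signal $\pi$ takes the values $0,e_1,\dots,e_{n_u}$, in this order, on $n_u+1$ equal subintervals of $[0,h^2]$. Let $\varphi_j(s;\xi)$ solve $\dot\varphi=A_j\varphi+|\xi|B_j\pi(s)$ with $\varphi(0)=\xi$. On each period $(t_0,t_0+h]$, where $t_0=0,h,2h,\dots$, the controller takes three steps.

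\begin{enumerate}
\item \emph{Probe.} Measure $\xi=x(t_0)$ and apply $u(t_0+s)=|\xi|\pi(s)$ for $0<s\le h^2$. At the times $t_l=t_0+s_l$, record $x(t_l)$, its cell $\ell_l$, and $\hat\theta(t_l)$.
\item \emph{Compare.} Put $\mathrm{res}_j=\max_l|x(t_l)-\varphi_j(s_l;\xi)|$. For a pair that satisfies Assumption~\ref{as}(a), say that $i$ \emph{beats} $j$ if $\mathrm{res}_i<\mathrm{res}_j$. For a pair that satisfies only (b), say that $i$ beats $j$ if
\[
S_{ij}=\sum_{l=1}^{n_s}\Big(e_{\hat\theta(t_l)}-\tfrac12(\alpha_i^{\ell_l}+\alpha_j^{\ell_l})\Big)^\T(\alpha_i^{\ell_l}-\alpha_j^{\ell_l})>0 .
\]
In any other pair, neither mode beats the other.
\item \emph{Act.} If some mode $j$ beats all the others, apply $u=G_j(\xi)$ until the period ends. Otherwise apply $u=0$.
\end{enumerate}
Since $S_{ji}=-S_{ij}$, at most one mode beats all the others.

\begin{lemma}\label{lem:sep}
For each $h$ there are $g>0$ and $n_s\ge1/h$ such that every pair satisfying Assumption~\ref{as}(a) has
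\[
\max_l|\varphi_i(s_l;\xi)-\varphi_j(s_l;\xi)|\ge2g|\xi|\qquad\text{for all }\xi .
\]
\end{lemma}
\begin{proof}
By homogeneity, take $|\xi|=1$. Suppose that $\varphi_i=\varphi_j$ on $[0,h^2]$. Then $e^{A_is}\xi=e^{A_js}\xi$ on the first subinterval, and hence for all $s$ by analyticity. So the forced responses agree as well:
\[
\int_0^s\Xi(s-s')\pi(s')\,ds'=0,\qquad \Xi(s)=e^{A_is}B_i-e^{A_js}B_j .
\]
Let $p$ be the first index with $\Xi e_p\not\equiv0$. On the subinterval where $\pi=e_p$, this identity says that $\int_0^s\Xi(s')e_p\,ds'=0$ for small $s$. Analyticity gives $\Xi e_p\equiv0$, a contradiction.

By compactness, $\max_s|\varphi_i-\varphi_j|$ has a positive lower bound over $|\xi|=1$. These functions are uniformly Lipschitz in $s$, so every sufficiently fine grid retains half of that bound.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, the following are equivalent.
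\begin{enumerate}
\item[(i)] The network \eqref{sys} is stochastically stabilizable for every interdependence.
\item[(ii)] For each system $k$, some level $\Lv{d_k}$ is feasible.
\item[(iii)] There are sampled-data controllers, the $k$th using only samples of $x_k$ and $\hat\theta_k$, and constants $K,\rho>0$ such that
\begin{equation}\label{iss}
\E\big(|x_k(t)|^2+|u_k(t)|^2\big)\le Ke^{-\rho t}|x_k(0)|^2+K\int_0^te^{-\rho(t-s)}\E|w_k(s)|^2ds
\end{equation}
for all $k$, all $t>0$, all initial conditions, all disturbances and all selectors.
\end{enumerate}
The equivalence of (i) and (ii) holds without Assumption~\ref{as}. If every pair in Assumption~\ref{as} satisfies (a), the controllers need no detector.
\end{theorem}

\begin{proof}
If (ii) holds, then \eqref{fullinfo} applies to each system, which gives (i). If (ii) fails for system $k$, let $\mu_k$ be the map $\mu(x_k,\theta_k)$ from the proof of Theorem~\ref{thm:single}. Since \eqref{defect} holds in any filtration, (i) fails. Clearly (iii) implies (i).

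It remains to derive (iii) from (ii). Fix $k$ and omit it. Use the controller above, with $g$ and $n_s$ from Lemma~\ref{lem:sep}. The constants $C$ and $C_0$ below depend only on the system data and on $V$. In particular, they do not depend on $h$, $g$, $n_s$ or the selector.

Consider one period, and write $\xi=x(t_0)$, $i=\theta(t_0)$ and $\omega^2=\int_{t_0}^{t_0+h}|w|^2dt$. Throughout the period $|u|\le C|\xi|$, so Gronwall's inequality gives
\begin{equation}\label{gron}
|x(t)-\xi|\le Ch|\xi|+C\int_{t_0}^t|w|\,ds,\qquad \int_{t_0}^{t_0+h}|x-\xi|^2dt\le C(h^3|\xi|^2+\omega^2).
\end{equation}
By induction over the periods, $\E\sup_{t\le T}|x(t)|^2<\infty$ for all $T$.

\emph{Step 1: errors of the comparison.} For the pairs that satisfy (b), let $\gamma>0$ be the least value of $\frac12|\alpha_j^\ell-\alpha_{j'}^\ell|^2$, and put
\[
\tilde S_{jj'}=\sum_l\big(e_{\hat\theta(t_l)}-\alpha^{\ell_l}_{\theta(t_l-)}\big)^\T(\alpha_j^{\ell_l}-\alpha_{j'}^{\ell_l}).
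\]
The summands are martingale differences bounded by $2$. By Chebyshev's inequality,
\[
\Pr\big[\,|\tilde S_{jj'}|\ge\gamma n_s\mid\cF_{t_0}\big]\le 4/(\gamma^2n_s)\le Ch .
\]
Let $\mathcal B$ be the event that $|\tilde S_{jj'}|\ge\gamma n_s$ for one of these pairs, or that $\theta$ jumps during the period. The rates are bounded, so $\Pr[\mathcal B\mid\cF_{t_0}]\le Ch$.

Outside $\mathcal B$, the mode stays equal to $i$. Hence $S_{ij}\ge\tilde S_{ij}+\gamma n_s>0$ whenever the pair $(i,j)$ satisfies (b). Also $\mathrm{res}_i\le C_0\omega$ by variation of constants. If in addition $C_0\omega<g|\xi|$, then Lemma~\ref{lem:sep} gives $\mathrm{res}_j\ge2g|\xi|-\mathrm{res}_i>\mathrm{res}_i$ whenever $(i,j)$ satisfies (a). By Assumption~\ref{as}, either $B_i=0$ or $i$ then beats all other modes. In both cases $B_\theta(u-G_\theta(\xi))=0$ after the probing step.

The probing step lasts $h^2$, and $|\xi|\le C_0\omega/g$ whenever the additional condition fails. On every sample path we therefore have
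\begin{equation}\label{err}
\int_{t_0}^{t_0+h}|B_\theta(u-G_\theta(\xi))|^2dt\le C(h^2+h\mathbf 1_{\mathcal B})|\xi|^2+Cg^{-2}\omega^2 .
\end{equation}

\emph{Step 2: decrease over one period.} The $G_j$ are Lipschitz, and $|x|^2\ge\frac12|\xi|^2-|x-\xi|^2$. So along the trajectory, the right side of \eqref{diss} is at most
\[
-\tfrac c2|\xi|^2+C|x-\xi|^2+C|B_\theta(u-G_\theta(\xi))|^2+C|w|^2 .
\]
Let $a_\nu=\E V_{\theta(\nu h)}(x(\nu h))$ and $t_0=\nu h$. Lemma~\ref{lem:dynkin}, \eqref{gron}, \eqref{err} and the conditional bound on $\mathcal B$ give
\[
a_{\nu+1}-a_\nu\le\big(-\tfrac c2h+Ch^2\big)\E|\xi|^2+C(1+g^{-2})\E\omega^2 .
\]
Now fix $h$ with $Ch\le c/4$, which also fixes $g$ and $n_s$. With $\rho=c/(4\max_j\|V_j\|)$ we obtain
\[
a_{\nu+1}\le e^{-\rho h}a_\nu+C(1+g^{-2})\E\omega^2 .
\]
Iterate this inequality. Since $V_j\in\cK_+$, it bounds $\E|x(\nu h)|^2$. The first estimate in \eqref{gron} and $|u|\le C|\xi|$ extend the bound to all times, which gives \eqref{iss}. Finally, take the largest $K$ and the smallest $\rho$ over the $N$ systems.
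\end{proof}

The destabilizing interdependence in this proof lets the rates of a system depend on its own state. Under cross interdependence this is not allowed. The next theorem shows that a neighbor can imitate it, even if that neighbor has no input and is stable.

\begin{theorem}\label{thm:two}
Let System 1 have a row-closed list, let $w_1=0$, and put $J=\E\int_0^\infty(|x_1|^2+|u_1|^2)dt$. Some level is feasible for System 1 if and only if, for each initial pair $(x_1(0),\theta_1(0))$, the infimum of $J$ over all inputs is bounded uniformly over all Systems 2, their initial conditions, and all cross interdependences.

The equivalence remains true if System 2 is required to have no input, no disturbance, and $\|x_2(t)\|_1\le e^{-t}\|x_2(0)\|_1$ along every mode path.
\end{theorem}

\begin{proof}
If a level is feasible, \eqref{fullinfo} and $|G_i(x)|\le C|x|$ give the uniform bound.

Suppose that none is. Take $U$, $\Delta_i^m$ and the map $\mu(x)$ from the proof of Theorem~\ref{thm:single}, and choose an initial pair with $U_{\theta_1(0)}(x_1(0))>0$. Put $\Delta^m=\sum_i\Delta_i^m$, so that $\Delta^{\mu(x)}(x)=0$. Write $\cM_1=\{1,\dots,M\}$. For $R\ge1$, let System 2 have modes $1,\dots,M$, state in $\R^M$, no input or disturbance, and
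\[
A_{2,l}=-I+R^2(e_l\mathbf 1^\T-I).
\]
These matrices have nonnegative off-diagonal entries and column sums $-1$, which gives the stated decay. Couple the two systems as follows.
\begin{itemize}
\item While $\mu(x_1)=m$, the mode $\theta_2$ jumps from any $l\ne m$ to $m$ at rate $R$, and makes no other jumps.
\item System 1 uses the rate matrix $m_1(t)$, the smallest index of a largest coordinate of $x_2(t)$.
\end{itemize}
This is a cross interdependence. Start from $\theta_2(0)=\mu(x_1(0))$ and $x_2(0)=e_{\theta_2(0)}$. Then $z=e^tx_2$ satisfies $\dot z=R^2(e_{\theta_2}-z)$ and remains a probability vector.

Take any input with $J<\infty$, and define
\[
Y=\Delta^{\theta_2}(x_1),\qquad Z=|x_1|^2(1-z_{\theta_2}).
\]
Both processes are nonnegative and vanish at $t=0$. Apply Lemma~\ref{lem:dynkin} to them, with the mode $\theta_2$. By \eqref{lip}, their drifts are at most
\[
C(|x_1|^2+|u_1|^2)-RY\qquad\text{and}\qquad C(|x_1|^2+|u_1|^2)+R|x_1|^2-R^2Z,
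\]
respectively, with $C$ independent of $R$. Taking expectations gives $\E\int_0^\infty(Y+Z)dt\le CJ/R$.

If $m_1\ne\theta_2$, then $z_{\theta_2}\le1/2$, so $|x_1|^2\le2Z$. Hence $\Delta^{m_1}_{\theta_1}(x_1)\le Y+CZ$ at all times. Now \eqref{defect} yields $U_{\theta_1(0)}(x_1(0))\le CJ/R$. The infimum of $J$ thus grows at least linearly in $R$.
\end{proof}

\textit{Remark:} The design uses $\sum_k|\cS_k|$ feedback laws, whereas \cite{PCZ} schedules its gains on the regions of both states. If the observation matrices are invertible, with inverses $[\beta^\ell_{\hat\imath i}]$, the memoryless law $u=\sum_i\beta^\ell_{\hat\theta i}G_i(x)$ has conditional mean $G_\theta(x)$. In the averaged dynamics of \cite{PCZ}, \eqref{diss} therefore applies to this law with zero input error. At level $0$ it is their linear law with $Y_i^m=-B_i^\T/2$.

\section{Examples}\label{sec:ex}
\subsection{The gap above level $0$}
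In this subsection, subscripts on $x$ and $y$ denote coordinates. Let $n=2$, $\cS=\{0,1,2\}$, $0\le a<1/2$, $0<b<1$, and
\[
\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad A_0=aI,\quad A_1=A_2=aI+b\Omega,\quad B_0=0,\quad B_1=e_2,\quad B_2=e_1 .
\]
Modes $1$ and $2$ jump to $0$ at rate $1$. Under the rate matrix $m\in\{1,2\}$, mode $0$ jumps to mode $m$ at rate $1$. So mode $0$ is an outage, the selector decides which actuator is restored, and $a$ is the open-loop growth rate. The list is row-closed, and Assumption~\ref{as} holds without a detector. Put $\sigma=1-2a$.

\begin{proposition}\label{prop:gap}
Some level is feasible if and only if $\sigma>\sigma_*:=\sqrt{1+b^2}-b$. Level $0$ is feasible if and only if $\sigma>(1+b^2)^{-1/2}$. Each fixed level is infeasible when $\sigma$ is close enough to $\sigma_*$.
\end{proposition}

\begin{proof}
For a norm on $\R^2$, consider the inequality
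\begin{equation}\label{star}
\min_s\big\{\|(1,s)\|^2/\sigma+2bs\big\}<\sigma .
\end{equation}
For the maximum norm, the minimum is $1/\sigma-2b$ and is attained only at $s=-1$. So \eqref{star} means $\sigma>\sigma_*$. For the Euclidean norm, the minimum is $1/\sigma-b^2\sigma$, so \eqref{star} means $\sigma>(1+b^2)^{-1/2}$.

Suppose that \eqref{star} holds for one of these norms, with minimizer $s$. Take
\[
V_0=c\|x\|^2,\qquad V_1=x_1^2+\eta(x_2-sx_1)^2,\qquad V_2=V_1\circ\Omega .
\]
In mode $0$, \eqref{clf} reads $\max(V_1,V_2)<\sigma V_0$. In modes $1$ and $2$ it reads $V_0(1,s)+2bs<\sigma$. Both hold for $c$ slightly above $1/\sigma$ and small $\eta>0$, so some level is feasible. In the Euclidean case the $V_i$ are quadratic. Then \eqref{clf} says that $\Theta_i^m$ is negative definite on $\ker B_i^\T$, and the proof of Proposition~\ref{prop:zero} gives $\Lv0$.

Conversely, let $W$ solve $\Lv d$. The involution $(W_0,W_1,W_2)\mapsto(W_0\circ\Omega,W_2\circ\Omega,W_1\circ\Omega)$ preserves the convex feasible set, so we may assume that it fixes $W$. The conjugates $V_i$ have the same symmetry and satisfy \eqref{clf}. Scale them by a common factor so that $\min_sV_1(1,s)=1$, and let $s$ be the minimizer. Then $V_1\ge x_1^2$, $V_2\ge x_2^2$ and $\nabla V_1(1,s)=2e_1$. Hence \eqref{clf} gives
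\begin{equation}\label{nec}
V_0(x)\ge\|x\|_\infty^2/\sigma,\qquad V_0(1,s)+2bs<\sigma .
\end{equation}
This implies \eqref{star} for the maximum norm. If $d=0$, then $V_0$ is an $\Omega$-invariant quadratic form, hence a multiple of $|x|^2$, and \eqref{star} follows for the Euclidean norm.

Finally, suppose that one level $d$ is feasible along a sequence $\sigma\downarrow\sigma_*$. By \eqref{nec}, $s\to-1$ and $V_0(1,s)\to1/\sigma_*$. By \eqref{conj} and symmetry,
\[
\liminf V_0^*(y)\ge\tfrac{\sigma_*}4\max_\pm(y_1\pm y_2)^2=\tfrac{\sigma_*}4\|y\|_1^2 .
\]
The first inequality in \eqref{nec} gives $V_0^*(y)\le\frac\sigma4\|y\|_1^2$. So $V_0^*\in\cW_d$ converges pointwise to $\frac{\sigma_*}4\|y\|_1^2$. This is impossible, because $\cW_d$ is finite-dimensional and its members are smooth off the origin.
\end{proof}

For $b=3/4$, the LMI of \cite{PCZ} is feasible exactly for $a<1/10$, whereas Theorem~\ref{thm:main} stabilizes the system for all $a<1/4$. As $b\to0$, the two thresholds behave like $b^2/4$ and $b/2$, so their ratio is unbounded.

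\subsection{A singular observation matrix}
Let $n=1$, $A_1=A_2=1$, $B_1=1$, $B_2=-1$ and $D_i=0$, with jumps at rate $1$ in both directions. Let all observation probabilities equal $1/2$. Then \eqref{pcz} holds with $X_i=1$ and $Y_i=-2B_i$. The observation matrix is its own pseudo-inverse, so the gain formula of \cite{PCZ} returns $0$ and leaves $\dot x=x$. Assumption~\ref{as}(a) holds, so Theorem~\ref{thm:main} does provide a stabilizing controller.

\subsection{Assumption~\ref{as} cannot be omitted}
Take unit vectors $v_1,v_2,v_3\in\R^2$ at mutual angles of $120^\circ$. The modes are the six pairs $(p,p')$ with $p\ne p'$. In mode $(p,p')$, let $A=\frac25I$, $D=0$, and let $B$ be a unit vector orthogonal to $v_p$. There is one rate matrix: $(p,p')$ jumps to each of the two modes $(p',p'')$ at rate $1/2$. There is no detector.

For $V_{(p,p')}=(v_p^\T x)^2+\eta(v_{p'}^\T x)^2$, condition \eqref{clf} concerns only the line $v_{p'}^\T x=0$. There its left side equals $\frac34(\eta-\frac15)|x|^2$. So (i) and (ii) of Theorem~\ref{thm:main} hold.

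Now let a causal controller see only $x$. Fix $p_0$, take $v_{p_0}^\T x(0)\ne0$, and draw the second entry of the initial mode uniformly. Let $\tau_0=0$, let $\tau_\nu$ be the $\nu$th jump time, and let $p_\nu$ be the first entry of the mode at that time. The path of $x$ up to $\tau_{\nu+1}$ is determined by $p_0,\dots,p_\nu$ and the jump times. Given these, $p_{\nu+1}$ is uniform on its two possible values.

Between $\tau_\nu$ and $\tau_{\nu+1}$, the quantity $(v_{p_\nu}^\T x)^2$ grows like $e^{4t/5}$ for every input, so its mean is multiplied by $5$. Also, $\sum_p(v_p^\T x)^2=\frac32|x|^2$ gives $\frac12\sum_{p'\ne p}(v_{p'}^\T x)^2\ge\frac14(v_p^\T x)^2$. Hence $\E(v_{p_\nu}^\T x(\tau_\nu))^2$ grows at least like $(5/4)^\nu$. It follows that $\E\int_0^\infty|x|^2dt=\infty$ for at least one of the two initial modes, so (iii) fails.

\section{Conclusion}\label{sec:concl}
A hierarchy of local LMIs, starting with that of \cite{PCZ}, characterizes stochastic stabilizability of a network of MJLSs under every interdependence of the rates. When the modes are distinguishable, local sampled-data controllers achieve it without communication or access to the modes. The design assumes exact state measurements and may need fast sampling, and its disturbance gain is finite but not optimized. We have not bounded the required level in terms of the stability margin, and we have not characterized stabilizability for one prescribed interdependence.

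\appendices
\section{Proof of Lemma~\ref{lem:alt}}\label{app:alt}
Fix $q$ larger than all $2\|A_i\|$ and all $|\lambda^m_{ii}|$, and put
\[
F_i[V]=qV_i+H_i[V]=\max_m\sum_j(q\delta_{ij}+\lambda^m_{ij})V_j .
\]
The coefficients are nonnegative and sum to $q$. So $F_i$ is monotone and maps families in $\cK$ into $\cK$. Let $V^0=0$ and
\[
V_i^{\nu+1}(x_0)=\inf_{u\in L^2_{\rm loc}}\int_0^\infty e^{-qt}\big(|x|^2+|u|^2+F_i[V^\nu](x)\big)dt,
\]
where $\dot x=A_ix+B_iu$ and $x(0)=x_0$. The input $u=0$ has finite cost. The cost is jointly convex and homogeneous of degree two in $(x_0,u)$. Hence $V_i^\nu\in\cK$, and $V^{\nu+1}\ge V^\nu$ by induction.

If $V_i^1(x_0)=0$, then $u\to0$ and $x\to0$ in $L^2[0,1]$ along a minimizing sequence, which forces $x_0=0$. So $V_i^\nu\in\cK_+$ for $\nu\ge1$. Splitting the integral at a time $h>0$ gives
\begin{equation}\label{dpp}
V_i^{\nu+1}(x_0)=\inf_u\Big\{\int_0^he^{-qt}\big(|x|^2+|u|^2+F_i[V^\nu](x)\big)dt+e^{-qh}V_i^{\nu+1}(x(h))\Big\}.
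\end{equation}
Let $M_\nu=\max_i\|V_i^\nu\|$, a nondecreasing sequence.

\emph{Case 1: $M_\nu$ is bounded.} By monotonicity and \eqref{lip}, the $V_i^\nu$ converge uniformly on the unit sphere. So for some $\nu$, the family $V=V^{\nu+1}$ satisfies $F_i[V^\nu](x)\ge F_i[V](x)-\frac12|x|^2$ for all $i$ and $x$.

Let $y\in\partial V_i(x_0)$ with $B_i^\T y=0$. For $h\le1$, choose an input within $h^2$ of the infimum in \eqref{dpp}. Its energy on $[0,h]$ is bounded independently of $h$, so $|x(t)-x_0|=O(\sqrt h)$ on that interval. Convexity and $B_i^\T y=0$ give $V_i(x(h))\ge V_i(x_0)+\int_0^hy^\T A_ix\,dt$. Therefore
\[
V_i(x_0)+h^2\ge\int_0^he^{-qt}\big(\tfrac12|x|^2+F_i[V](x)\big)dt+e^{-qh}\Big(V_i(x_0)+\int_0^hy^\T A_ix\,dt\Big).
\]
Subtract $V_i(x_0)$, divide by $h$, and let $h\to0$. This gives $y^\T A_ix_0+H_i[V](x_0)\le-\frac12|x_0|^2$. So $V$ is a control Lyapunov family, contrary to the hypothesis.

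\emph{Case 2: $M_\nu\to\infty$.} Fix a trajectory of mode $i$ with $u\in L^2_{\rm loc}$. By \eqref{dpp}, the locally absolutely continuous function
\[
t\mapsto e^{-qt}V_i^{\nu+1}(x(t))+\int_0^te^{-qs}\big(|x|^2+|u|^2+F_i[V^\nu](x)\big)ds
\]
is nondecreasing. Differentiate it, multiply by $e^{qt}$, use $F_i[V^\nu]\le F_i[V^{\nu+1}]$, and integrate over $[t_1,t_2]$. We obtain
\[
V_i^{\nu+1}(x(t_2))-V_i^{\nu+1}(x(t_1))+\int_{t_1}^{t_2}\big(H_i[V^{\nu+1}](x)+|x|^2+|u|^2\big)dt\ge0 .
\]
Along a subsequence that does not depend on the trajectory, $V^{\nu+1}/M_{\nu+1}$ converges locally uniformly to a family $U$ in $\cK$ with $\max_i\|U_i\|=1$. Dividing by $M_{\nu+1}$ and passing to the limit gives
\[
U_i(x(t_2))-U_i(x(t_1))+\int_{t_1}^{t_2}H_i[U](x)\,dt\ge0 .
\]
An integrable input is an $L^1$ limit of bounded ones, and the corresponding trajectories converge uniformly on $[t_1,t_2]$. So the inequality holds for all locally integrable $u$. Differentiating it gives \eqref{anti}.\qed

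\section{Proof of Lemma~\ref{lem:sos}}\label{app:sos}
\emph{Step 1: an affine inequality for the conjugates.} The set $\{(x,y):|y|=1,\ y\in\partial V_i(x)\}$ is compact, and $x\ne0$ on it. By \eqref{clf}, the continuous function $y^\T A_ix+H_i[V](x)-\tau|B_i^\T y|^2$ is negative on this set for large $\tau$. Replace $V$ by $\tau V$. By homogeneity, there is then an $\epsilon_0>0$ such that
\[
y^\T A_ix+H_i[V](x)-|B_i^\T y|^2\le-\epsilon_0|y|^2\qquad\text{whenever }y\in\partial V_i(x).
\]
Let $W_i=V_i^*$. If $W_i$ is differentiable at $y$ and $x=\nabla W_i(y)$, then $V_i(x)=W_i(y)$ and $V_j(x)\ge x^\T z_j-W_j(z_j)$. So for all $m$ and all $z_j\in\R^n$,
\begin{equation}\label{dual}
\nabla W_i(y)^\T\Big(A_i^\T y+\sum_{j\ne i}\lambda^m_{ij}z_j\Big)+\lambda^m_{ii}W_i(y)-\sum_{j\ne i}\lambda^m_{ij}W_j(z_j)-|B_i^\T y|^2\le-\epsilon_0|y|^2 .
\end{equation}

\emph{Step 2: smoothing.} We use the standard device of averaging over linear maps near the identity. Let $\varrho$ be a smooth probability density on $n\times n$ matrices, supported in $\|T-I\|\le\eta\le1/2$, and put
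\[
\tilde W_i(y)=\int W_i(Ty)\varrho(T)\,dT .
\]
Then $\tilde W_i\in\cK_+$. Near any $y_0\ne0$ we can write $y=S(y)y_0$, where $S(y)=I+(y-y_0)y_0^\T/|y_0|^2$ is invertible. The substitution $T'=TS(y)$ moves the dependence on $y$ into the density and the Jacobian. Hence $\tilde W_i$ is smooth off the origin.

The function $W_i$ is locally Lipschitz, and $Ty$ has a density when $y\ne0$. So $W_i$ is differentiable at $Ty$ for almost every $T$, and
\[
\nabla\tilde W_i(y)=\int T^\T\nabla W_i(Ty)\varrho(T)\,dT .
\]
Write \eqref{dual} at the points $Ty$ and $Tz_j$. Replace $A_i^\T Ty$ by $TA_i^\T y$, $|B_i^\T Ty|^2$ by $|B_i^\T y|^2$, and $|Ty|^2$ by $|y|^2$. The total error is at most $C\eta|y|^2$, with $C$ independent of $\eta$ and of the $z_j$. Integrate against $\varrho$. For small $\eta$, the family $\tilde W$ satisfies \eqref{dual} with $\epsilon_0/2$. Taking the supremum over the $z_j$ gives $\Phi_i^m[\tilde W]\le-\epsilon_0/2$ on the unit sphere.

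\emph{Step 3: polynomial approximation.} By \eqref{conj}, the strict inequalities \eqref{phi} on the sphere persist under perturbations within $\cK_+$ that are small in $C^1$ on the shell $1/2\le|y|\le2$. Adding a small multiple of $|y|^2$, we may thus assume that $\nabla^2\tilde W_i\succ0$ off the origin.

Approximate $\tilde W_i$ in $C^2$ on the shell by an even polynomial $P_i$, and set $\hat W_i(y)=|y|^2P_i(y/|y|)$. This function belongs to $\cW_d$ when $2d+2\ge\deg P_i$, and it is $C^2$-close to $\tilde W_i$ on the shell. For a close enough approximation, $\nabla^2\hat W_i\succ0$ and $\Phi_i^m[\hat W]<0$ on the sphere. By \eqref{phi} and compactness, the polynomials \eqref{lmi} formed from $\hat W$ are then strictly positive on the product of spheres for small $\epsilon>0$.

By Schm\"udgen's theorem \cite{Sch}, a polynomial that is strictly positive on a compact real algebraic set agrees on that set with a sum of squares of polynomials. Apply it to the finitely many polynomials \eqref{lmi}, and increase $d$ until $d+3$ bounds the degrees of all the polynomials that are squared. The spaces $\cW_d$ are nested, so $\hat W$ solves $\Lv d$.\qed

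\begin{thebibliography}{99}
\bibitem{JC} Y. Ji and H. J. Chizeck, ``Controllability, stabilizability, and continuous-time Markovian jump linear quadratic control,'' \emph{IEEE Trans. Autom. Control}, vol. 35, 1990.
\bibitem{FL} Y. Fang and K. A. Loparo, ``Stabilization of continuous-time jump linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 47, pp. 1590--1603, 2002.
\bibitem{CFT} O. L. V. Costa, M. D. Fragoso, and M. G. Todorov, \emph{Continuous-Time Markov Jump Linear Systems}. Springer, 2013.
\bibitem{CAA} S. Chitraganti, S. Aberkane, and C. Aubrun, ``Stochastic stability and stabilization of a class of state-dependent jump linear systems,'' arXiv:1406.7630, 2014.
\bibitem{LS} C. C. Lutz and D. J. Stilwell, ``Stability and disturbance attenuation for a switched Markov jump linear system,'' arXiv:1411.5923, 2014.
\bibitem{ZAD} Y. Zacchia Lun, A. Abate, and A. D'Innocenzo, ``Linear quadratic regulation of polytopic time-inhomogeneous Markov jump linear systems (extended version),'' arXiv:1903.03091, 2019.
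\bibitem{XG} F. Xue and L. Guo, ``Necessary and sufficient conditions for adaptive stabilizability of jump linear systems,'' \emph{Commun. Inf. Syst.}, vol. 1, 2001.
\bibitem{Guo} Z. Guo, ``Necessary and sufficient conditions for adaptive stabilizability of continuous-time Markov jump linear stochastic systems,'' arXiv:2610.34197, 2026.
\bibitem{PCZ} G. Peng, J. Chen, and Q. Zhu, ``Distributed stabilization of two interdependent Markov jump linear systems with partial information,'' arXiv:2003.06493, 2020.
\bibitem{GTHL} R. Goebel, A. R. Teel, T. Hu, and Z. Lin, ``Conjugate convex Lyapunov functions for dual linear differential inclusions,'' \emph{IEEE Trans. Autom. Control}, vol. 51, 2006.
\bibitem{LJ} B. Legat and R. M. Jungers, ``Geometric control of algebraic systems,'' arXiv:2101.06990, 2021.
\bibitem{AJ} A. A. Ahmadi and R. M. Jungers, ``SOS-convex Lyapunov functions and stability of difference inclusions,'' arXiv:1803.02070, 2018.
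\bibitem{Bar} N. E. Barabanov, ``Lyapunov indicator of discrete inclusions, I,'' \emph{Autom. Remote Control}, vol. 49, 1988.
\bibitem{BBS} M. Baglietto, G. Battistelli, and L. Scardovi, ``Active mode observability of switching linear systems,'' \emph{Automatica}, vol. 43, 2007.
\bibitem{Bre} P. Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.
\bibitem{Roc} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
\bibitem{Sch} K. Schm\"udgen, ``The $K$-moment problem for compact semi-algebraic sets,'' \emph{Math. Ann.}, vol. 289, pp. 203--206, 1991.
\end{thebibliography}

\end{document}
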